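# Lower bounds for the indefinite low-memory BFGS trust-region subproblem in non-Euclidean ℓ_p norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean trust-region subproblem is cheap to solve when the model Hessian is an L-BFGS matrix, even an indefinite one. We show that, under the exponential time hypothesis, this is special to the Euclidean norm. Fix a rational $p\ge1$ with $p\ne2$, or $p=\infty$, and allow pairs of negative curvature. Then no algorithm solves the $\ell_p$ subproblem with $n$ variables and $m$ pairs to accuracy $\epsilon$ in time $f(m)(n/\epsilon)^{o(m)}$ times a polynomial in the input length, for any computable $f$. This holds even if the matrix is a reflection and the gradient is one of its eigenvectors. An algorithm with exponent $O(m)$ shows that the order of the exponent is optimal. For $p>2$, if the spectral scaling parameter may be negative, solving the subproblem to exponentially small error is NP-hard with a single pair.

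**Keywords:** trust-region subproblem; L-BFGS method; $\ell_p$ norm; negative curvature; parameterized complexity; lower bounds

**AMS Subject Classification:** 90C26; 90C53; 90C60; 68Q17

## 1. Introduction

A trust-region algorithm obtains its trial steps from problems of the form

$$
\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12d^TBd,\qquad\text{s.t. }\|d\|_p\le\Delta, \tag{1}
$$

where $g$ is the gradient, $B$ is a symmetric approximation of the Hessian and $\Delta>0$. The usual choice is $p=2$. Other norms are also used, notably $p=\infty$ when the variables have simple bounds [6]. For $p=2$ the problem reduces to an equation in one unknown [15], and it can be solved in time polynomial in the input length and the number of correct digits [19].

Apostolopoulou, Sotiropoulos and Pintelas [1] studied (1) for $p=2$ and an L-BFGS matrix built from $m=1$ or $2$ vector pairs. They admit pairs of negative curvature, so the model may be nonconvex. They give the eigenvalues and the shifted inverse of $B$ explicitly, and compute a nearly exact step with vector operations only. The restriction on $m$ has since been removed. A multiple of the identity plus a symmetric matrix of rank $O(m)$ can be diagonalized implicitly in $O(m^2n+m^3)$ operations [3,4,8]. This also solves the subproblem in certain norms that are defined through the eigenvectors of $B$ [4].

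Our purpose is to determine whether low memory gives a comparable advantage in the other $\ell_p$ norms. For fixed $p$, rational or infinite, and with negative curvature pairs admitted, we prove three results.

1. For every $p\neq2$, the exponential time hypothesis (ETH) excludes a cost of $f(m)(n/\epsilon)^{o(m)}$ for accuracy $\epsilon$. This holds even if $B^2=I$ and $Bg=g$ (Theorem 5.2, the main result).
2. A cost of $(n/\epsilon)^{O(m)}$ is attainable (Theorem 6.1).
3. For $p>2$, a cost polynomial in $\log(1/\epsilon)$ is impossible unless P = NP, already for the one-pair matrix of [1] with a negative spectral parameter (Theorem 5.1).

Factors polynomial in the input length are omitted here.

For unstructured $B$, problem (1) is known to be NP-hard when $p>2$ [18]; see also [11]. Over polyhedra one negative eigenvalue suffices [16], and this includes the $\ell_1$ ball [17]. These results do not quantify the dependence on a small rank.

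The closest work concerns polyhedral regions. Over a box, a quadratic of fixed rank can be minimized in polynomial time [12]. Knauer, König and Werner [14] proved that Euclidean norm maximization over a polytope is W[1]-hard in the dimension. Froese et al. [9] proved the same for zonotope non-containment. They also report three independent proofs from 2026, by Cao et al., Das et al., and Dewasurendra and Jayawardhana, that norm maximization over zonotopes is W[1]-hard, and they record the corresponding ETH bound. This covers (1) for $p=\infty$ and a singular matrix of low rank. We know of no earlier bound of this kind for any of the smooth balls $1<p<\infty$, nor for perfectly conditioned matrices.

We borrow from [9] the encoding of a clique by spike functions of linear forms. Weighted sums of translates of $|t|^p$ have been used as gadgets for lattice problems [2]. Our proof builds spikes from the failure of the parallelogram law and hides them in a sum of translates that is almost exactly quadratic. It then turns the model into a reflection by adding variables that are almost fixed when $p<2$ and almost free when $p>2$.

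Section 2 specifies the problem, and Section 3 describes the matrices that we need. Section 4 encodes graphs in a non-Euclidean norm. The lower bounds are proved in Section 5 and the matching algorithm is given in Section 6. Section 7 concludes.

*Notation.* A norm without a subscript is the Euclidean norm or the induced matrix norm. The exponent $p\in[1,\infty]$ is fixed, and is rational or infinite, with $1/\infty=0$. Constants and degrees of polynomials may depend on $p$. The optimal value of (1) is $\phi^*$, and $e_i$ is a coordinate vector.

## 2. The subproblem

An instance consists of rational data $g$, $\Delta$ and $\{s_i,y_i\}_{i=1}^m$, of total bit length $\mathcal L$. The matrix is $B=B^{(m)}$, where

$$
B^{(0)}=\frac1\theta I,\qquad
B^{(i)}=B^{(i-1)}-\frac{B^{(i-1)}s_is_i^TB^{(i-1)}}{s_i^TB^{(i-1)}s_i}+\frac{y_iy_i^T}{s_i^Ty_i}. \tag{2}
$$

The denominators must be nonzero but may have either sign. As in [1], the spectral parameter is $\theta=s_1^Ts_1/s_1^Ty_1$. All our results also hold if $\theta$ is computed from the last pair.

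For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a feasible rational vector $d$ with

$$
\phi(d)\le\phi^*+\epsilon\,(\|g\|\Delta+\|B\|\Delta^2). \tag{3}
$$

Since $|\phi^*|\le n(\|g\|\Delta+\|B\|\Delta^2)$, every feasible $d$ with $\phi(d)\le(1-\epsilon/n)\phi^*$ satisfies (3). Our lower bounds therefore apply to relative accuracy as well.

We work in the Turing model. The ETH asserts that, for some $c>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{cN})$. We use two known results.

**THEOREM 2.1** ([10]) *Given a nonzero $a\in\mathbb Z^N$, it is NP-complete to decide whether $a^Tx=0$ for some $x\in\{-1,1\}^N$.*

**THEOREM 2.2** ([5,7]) *Deciding whether a graph on $N$ vertices has a clique of size $k$ is W[1]-hard with parameter $k$. Under the ETH, it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$.*

## 3. The updated matrix

### 3.1 *1BFGS update*

**LEMMA 3.1** *Let $0\ne a\in\mathbb R^N$, $c>0$ and $t=\|a\|^2/c^2$. The pair $s=(c,a)$, $y=-(tc,a/t)$ gives $\theta=-1$ and*

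$$
B^{(1)}=\begin{pmatrix}-t&0\\0&-I+(1-1/t)\,aa^T/\|a\|^2\end{pmatrix}. \tag{4}
$$

*Further updates with the same pair do not change this matrix.*

*Proof* We have $s^Ts=c^2(1+t)=-s^Ty$. Hence $\theta=-1$ and

$$
B^{(1)}=-I+\frac{ss^T-yy^T}{c^2(1+t)}.
$$

The numerator is block diagonal, with blocks $c^2(1-t^2)$ and $(1-t^{-2})aa^T$. This gives (4). The last claim follows from $B^{(1)}s=y$. ∎

### 3.2 *Updates with orthogonal steps*

**LEMMA 3.2** *Let $s_1,\dots,s_m$ be nonzero and mutually orthogonal. Put $y_i=s_i$ for $i\in\{1,m\}$ and $y_i=-s_i$ otherwise. Then $\theta=1$ and $B^{(m)}=I-2P$, where $P$ is the orthogonal projector onto the span of $s_2,\dots,s_{m-1}$.*

*Proof* Clearly $\theta=1$. By induction, $B^{(i-1)}s_j=s_j$ for all $j\ge i$. Thus update $i$ does nothing if $y_i=s_i$, and subtracts $2s_is_i^T/s_i^Ts_i$ if $y_i=-s_i$. ∎

## 4. The norm of the trust region

Throughout this section $r\in[1,2)$ is a fixed rational number. Later it will be $p$ or the conjugate exponent of $p$.

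### 4.1 *Functions of one variable*

We first show that equally spaced translates of $|t|^r$ add up to a quadratic, with an error bounded by an absolute constant on a long interval.

**LEMMA 4.1** *Let $R\ge2$ be an integer, $M=R^4$, $\mu=M+\frac12$ and $K_0=r\mu^{r-1}$. Let $K_0\le K\le K_0+R^{-2}$, and put $F(t)=\sum_{i=-M}^M|t-i|^r$. Then*

$$
F(t)-F(0)-Kt^2\le2\quad(t\in\mathbb R),\qquad
F(t)-F(0)-Kt^2\ge-4\quad(|t|\le R).
$$

*Proof* The function $E(t)=F(t)-F(0)-K_0t^2$ is even. It suffices to show that $E\le2$ everywhere and $E\ge-3$ on $[0,R]$.

Let $|t|\le\frac12$ and $f(x)=x^r$. The mean value formula for second differences gives

$$
F(t)-F(0)=|t|^r+t^2\sum_{i=1}^Mf''(\xi_i),\qquad|\xi_i-i|\le\tfrac12 .
$$

The function $f''$ is nonnegative and nonincreasing. So the sum differs from $\int_{1/2}^{\mu}f''=K_0-f'(\frac12)$ by at most $f''(\frac12)\le4$. Since $0\le f'(\frac12)\le2$, we obtain $|E(t)|\le\frac12+\frac64=2$.

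For $u\ge0$ put $\chi(u)=(\mu+u)^r-|\mu-u|^r$. The sum defining $F$ telescopes, so

$$
E(u+\tfrac12)-E(u-\tfrac12)=\chi(u)-2K_0u. \tag{5}
$$

For $u<\mu$, concavity of $x^{r-1}$ gives $\chi'(u)\le2K_0$. For $u>\mu$, subadditivity gives $\chi'(u)\le r(2\mu)^{r-1}\le2K_0$. As $\chi(0)=0$, the increments (5) are nonpositive. Hence $E\le2$ everywhere.

Finally, $\chi'(0)=2K_0$ and $\chi''(0)=0$, while on $[0,\mu/2]$

$$
|\chi'''(u)|=r(r-1)(2-r)\left[(\mu+u)^{r-3}+(\mu-u)^{r-3}\right]\le2/\mu .
$$

Thus (5) is at least $-R^3/(3\mu)$ for $0\le u\le R$. Every $t\in[0,R]$ is reached from $[-\frac12,\frac12]$ by at most $R$ such increments. Therefore $E(t)\ge-2-R^4/(3\mu)\ge-3$. ∎

The next function would be constant for $r=2$, by the parallelogram law. For $r<2$ it is a spike.

**LEMMA 4.2** *For $h>0$ let $\psi(t)=|t+h|^r+|t-h|^r-2|t|^r$. Then $0\le\psi(t)\le\psi(0)=2h^r$ for all $t$, and $\psi(t)\le2h^2(|t|-h)^{r-2}$ for $|t|>h$.*

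*Proof* Convexity gives $\psi\ge0$. Concavity and subadditivity of $x^{r/2}$ give

$$
|t+h|^r+|t-h|^r\le2(t^2+h^2)^{r/2}\le2|t|^r+2h^r.
$$

If $|t|>h$, then $\psi(t)=h^2r(r-1)\xi^{r-2}$ for some $\xi\ge|t|-h$. ∎

### 4.2 *Encoding a graph*

**PROPOSITION 4.3** *Let $\sigma\in\{-1,1\}$. Given a graph on $N$ vertices and $2\le k\le N$, one can compute in time polynomial in $N$*

- *a matrix $A\in\mathbb Z^{n_0\times(k+1)}$ and a nonzero vector $b\in\mathbb Z^{n_0}$,*
- *integers $\alpha\ge1$ and $\gamma$, and rationals $Q,\Lambda,T\ge1$ with $T=\Lambda^r$,*

*all bounded in absolute value by a polynomial in $N$, such that*

$$
A^TA=\alpha I,\qquad A^Tb=0,\qquad\|b\|_r\le\Lambda,
$$

*and the function $\Phi(z)=\|Az-b\|_r^r$ has the following properties.*

(a) *If the graph has a $k$-clique, there is a $z$ with $\Phi(z)=T$ and $\sigma(\Phi(z)-Q\|z\|^2)\ge\gamma+4$.*

(b) *If it has none, then $\sigma(\Phi(z)-Q\|z\|^2)\le\gamma$. This holds for all $z$ when $\sigma=1$, and for all $z$ with $\Phi(z)\le T+1$ when $\sigma=-1$.*

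*Proof* Label the vertices $0,\dots,N-1$ and write $z=(z_0,\dots,z_k)$. The coordinates $z_1,\dots,z_k$ will select vertices, and $z_0$ is a slack variable.

*The linear forms.* Let $\mathcal F$ consist of the vectors $e_i$ and $e_i\pm Ne_j$, where $0\le i,j\le k$ and $i\ne j$. It has $q=(k+1)(2k+1)$ elements, and

$$
\sum_{\ell\in\mathcal F}\ell\ell^T=cI,\qquad c=1+2k(1+N^2). \tag{6}
$$

We *mark* $\bar k=k(k+1)/2$ of these vectors and attach a set to each:

$$
\begin{aligned}
S_{e_i}&=\{0,\dots,N-1\}&&(1\le i\le k),\\
S_{e_i+Ne_j}&=\{u+Nv:\ u\text{ and }v\text{ are adjacent}\}&&(1\le i<j\le k).
\end{aligned}
$$

For all other $\ell$ let $S_\ell=\emptyset$. Define the polynomially bounded integers

$$
h=9q,\quad D=h+\left\lceil(2h^2N^2)^{1/(2-r)}\right\rceil,\quad L=(N+2)D,\quad\rho=kNL,\quad R=3(N+1)\rho .
$$

Take $M$, $F$ and a rational $K$ from Lemma 4.1, and $\psi$ from Lemma 4.2. Put $H=2h^r$ and

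$$
\Psi(z)=\sum_{\ell\in\mathcal F}\ \sum_{v\in S_\ell}\psi(\ell^Tz-Lv).
$$

This function does not depend on $z_0$.

*The spikes detect cliques.* By Lemma 4.2, $\psi(t)\le N^{-2}$ for $|t|\ge D$. Also $|S_\ell|\le N^2$ and $L\ge2D$. Hence each inner sum lies in $[0,H+1]$, and it is at most $1$ unless $\ell^Tz$ is at distance less than $D$ from $LS_\ell$.

If $v_1,\dots,v_k$ form a clique, then

$$
\Psi(z_0,Lv_1,\dots,Lv_k)\ge\bar kH. \tag{7}
$$

Conversely, suppose that $\ell^Tz$ is at distance less than $D$ from $LS_\ell$ for every marked $\ell$. Then $|z_i-Lv_i|<D$ for certain vertices $v_1,\dots,v_k$. For $i<j$, the number $L(v_i+Nv_j)$ is at distance less than $(N+2)D=L$ from $LS_{e_i+Ne_j}$, so it belongs to that set. By uniqueness of digits in base $N$, the vertices $v_i$ and $v_j$ are adjacent. Thus, if there is no $k$-clique,

$$
\Psi(z)\le(\bar k-1)H+\bar k\qquad\text{for all }z. \tag{8}
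$$

*The matrix.* For each $\ell\in\mathcal F$ consider

$$
2F(t)+\sigma\sum_{v\in S_\ell}\psi(t-Lv).
$$

In $2F$, each term $|t-i|^r$ with $|i|\le M$ occurs twice. The integers $Lv$ and $Lv\pm h$, for $v\in S_\ell$, are distinct and lie in $[-M,M]$. The spikes change their multiplicities to $2-2\sigma$ and $2+\sigma$, respectively, and both are nonnegative. They preserve the number of terms and the sum of the shifts. The function is therefore a sum of $2(2M+1)$ terms $|t-\beta|^r$, with integer shifts $\beta$ that add up to zero.

For each such term, give $A$ a row $\ell^T$ and $b$ an entry $\beta$. Then $b\ne0$ and $A^Tb=0$. By (6), $A^TA=\alpha I$ with $\alpha=2(2M+1)c$. Setting $\Phi_0=2qF(0)$ and $Q=2cK\ge1$, we have

$$
\Phi(z)=\Phi_0+Q\|z\|^2+\sigma\Psi(z)+\omega(z), \tag{9}
$$

where, by Lemma 4.1,

$$
\omega(z)\le4q\ \text{ for all }z,\qquad\omega(z)\ge-8q\ \text{ for }\|z\|\le3\rho. \tag{10}
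$$

*The level.* For $\|z\|\le3\rho$ we have $|\sigma\Psi+\omega|\le q(H+9)\le\rho^2$, because $H\le2h^2$ and $\rho\ge8h^2$. Consequently

$$
\Phi(z)\le\Phi_0+2Q\rho^2\ \text{ if }\|z\|\le\rho,\qquad
\Phi(z)\ge\Phi_0+8Q\rho^2\ \text{ if }\|z\|=3\rho. \tag{11}
$$

Write $r=r_1/r_2$ with positive integers $r_1,r_2$. Choose a rational $\delta>0$ with

$$
\Phi_0+3Q\rho^2\le\delta^{r_1}\le\Phi_0+4Q\rho^2,
$$

and put $T=\delta^{r_1}$ and $\Lambda=\delta^{r_2}$. Then $\Phi(0)\le T$, that is, $\|b\|_r\le\Lambda$. By (11) and the convexity of $\Phi$, the inequality $\Phi(z)\le T+1$ implies $\|z\|<3\rho$.

*The gap.* Let $\Gamma=\sigma\Phi_0+(\bar k-1)H+\bar k+8q$, and choose an integer $\gamma\in[\Gamma,\Gamma+2]$. Then (8)–(10) give (b).

For (a), start at the point in (7) with $z_0=0$, whose norm is at most $\rho$. By (11), we can increase $z_0$ until $\Phi(z)=T$, and at that point $\|z\|<3\rho$. There

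$$
\sigma(\Phi(z)-Q\|z\|^2)\ge\sigma\Phi_0+\bar kH-8q=\Gamma+H-\bar k-16q\ge\Gamma+q\ge\gamma+4,
$$

since $H\ge18q$, $\bar k\le q$ and $q\ge15$.

To choose $K$, $\delta$ and $\gamma$ it is enough to evaluate polynomially many fixed rational powers to inverse polynomial accuracy. The construction therefore takes polynomial time. ∎

## 5. The cost of computing the step

### 5.1 *The step for the 1BFGS update*

The reduction below uses the classical penalty $(a^Tx)^2$ for the partition problem. As in [11,18], the norm forces the variables to have equal magnitudes.

**THEOREM 5.1** *Fix $p>2$ and $m\ge1$. Unless* P = NP, *no algorithm finds an $\epsilon$-solution of* (1) *in time polynomial in $\mathcal L$ and $\log(1/\epsilon)$. This holds even if $\theta=-1$ and all eigenvalues of $B$ lie in $[-2,-\frac12]$.*

*Proof* Let $a$ be as in Theorem 2.1. Choose a positive multiple $c$ of $1/10$ with $t=\|a\|^2/c^2\in[\frac32,2]$.

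For $p=\infty$ put $\delta=\Delta=1$ and $\gamma=0$. For $p=p_1/p_2$, with positive integers $p_1,p_2$, append polynomially many zeros to $a$ so that its length is $N=D^{p_1}-2^{p_1}$ for a positive integer $D$. Then put

$$
\delta=2^{p_2},\qquad\Delta=D^{p_2},\qquad\gamma=\delta^{p-1}-t\delta .
$$

These numbers are rational, $\Delta^p=\delta^p+N$, and $\gamma\ge0$ because $\delta^{p-2}\ge2$.

Use $m$ copies of the pair in Lemma 3.1, so that the eigenvalues of $B$ belong to $\{-t,-1,-1/t\}$. Let $g=(-\gamma,0)$. For $d=(d_0,x)$,

$$
-2\phi(d)=td_0^2+2\gamma d_0+\|x\|^2-(1-1/t)\frac{(a^Tx)^2}{\|a\|^2}.
$$

Let $\hat x\in\{-1,1\}^N$ be a sign vector nearest to $x$, and let $V=t\delta^2+2\gamma\delta+N$. We claim that every feasible $d$ satisfies

$$
-2\phi(d)\le V-(1-2/p)\|x-\hat x\|^2-\frac{(a^Tx)^2}{3\|a\|^2}. \tag{12}
$$

For $p=\infty$ this follows from $u^2\le1-(1-u)^2$ on $[0,1]$. For finite $p$ and $u\ge0$, multiply Bernoulli's inequality $u^{p-1}\ge(p-1)u-(p-2)$ by $2u/p$. Rearranging gives

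$$
u^2\le1+\tfrac2p(u^p-1)-(1-\tfrac2p)(u-1)^2. \tag{13}
$$

Next, the function $tu^2+2\gamma u-\frac2p|u|^p$ attains its maximum over $\mathbb R$ at $\delta$. Indeed, it suffices to consider $u>0$, since $\gamma\ge0$. There its derivative divided by $2u$ is $t+\gamma/u-u^{p-2}$, which is decreasing and vanishes at $\delta$. Hence

$$
td_0^2+2\gamma d_0\le t\delta^2+2\gamma\delta+\tfrac2p(|d_0|^p-\delta^p).
$$

Adding (13) for all $u=|x_i|$ and using $\|d\|_p^p\le\delta^p+N$ proves (12).

If a sign vector $x$ satisfies $a^Tx=0$, then $(\delta,x)$ is feasible and $\phi^*=-V/2$. Otherwise, for every $x$,

$$
\frac1{\|a\|}\le\frac{|a^T\hat x|}{\|a\|}\le\frac{|a^Tx|}{\|a\|}+\|x-\hat x\|,
$$

and (12) yields

$$
\phi^*\ge-\frac V2+\frac{\min\{1/3,\,1-2/p\}}{4\|a\|^2}.
$$

An $\epsilon$-solution with $\log(1/\epsilon)$ polynomial in the bit length of $a$ distinguishes the two cases. ∎

### 5.2 *The step for $m$ updates*

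The preceding theorem needs $p>2$, a negative spectral parameter and very high accuracy. The main result needs none of these.

**THEOREM 5.2** *Fix $p\ne2$, and let $f$ be any computable function.*

(i) *Under the ETH, no algorithm finds an $\epsilon$-solution of* (1) *in time $f(m)(n/\epsilon)^{o(m)}\mathcal L^{O(1)}$.*

(ii) *Unless* FPT = W[1], *no algorithm does so in time $f(m)(\mathcal L/\epsilon)^{O(1)}$.*

*Both statements hold even if $\theta=1$, the steps are mutually orthogonal, $y_i=\pm s_i$, $B^2=I$ and $Bg=g$.*

*Proof* Let a graph on $N$ vertices and $2\le k\le N$ be given. Apply Proposition 4.3 with

$$
(r,\sigma)=(p,-1)\ \text{ if }p<2,\qquad(r,\sigma)=\left(\frac{p}{p-1},\,1\right)\ \text{ if }p>2,
$$

where $r=1$ for $p=\infty$. We shall choose polynomially bounded integers $U,Y\ge2$, first $U$ and then $Y$. Put

$$
\tau=1/U,\qquad\nu=\sqrt{\alpha-\tau},\qquad J=(\alpha U-1)UY^2 .
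$$

Let $Z$ be the $J(k+1)\times(k+1)$ matrix whose columns have disjoint supports, each with $J$ entries equal to $J^{-1/2}$. Define

$$
W=\begin{pmatrix}A\\ \nu Z\end{pmatrix},\qquad g=\begin{pmatrix}b\\0\end{pmatrix},\qquad B=I-\frac{2WW^T}{\alpha+\nu^2}.
$$

The nonzero entries of $\nu Z$ equal $1/(UY)$, so $W$ is rational. Moreover, $W^TW=(\alpha+\nu^2)I$ and $W^Tg=0$. Hence $B^2=I$ and $Bg=g$.

Take as steps $g$, then the columns of $W$, and finally the difference of two coordinate vectors in the same block of $Z$. These are mutually orthogonal. By Lemma 3.2, $B$ is an L-BFGS matrix with $\theta=1$ and $m=k+3$.

Write $d=(x,v)$, with $x\in\mathbb R^{n_0}$, and put $w=Z^Tv$. Then

$$
\phi(x,v)=b^Tx+\tfrac12\|x\|^2+\tfrac12\|v\|^2-\frac{\|A^Tx+\nu w\|^2}{\alpha+\nu^2}. \tag{14}
$$

In each of the two cases below we give a polynomially bounded rational radius $\Delta$ and rationals $\phi_0$ and $\zeta>0$, with $1/\zeta$ polynomially bounded, such that

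$$
\phi^*\le\phi_0-\zeta\ \text{ if there is a $k$-clique},\qquad\phi^*\ge\phi_0\ \text{ otherwise}. \tag{15}
$$

**The case $p<2$.** Set $\Delta=\Lambda$ and $U=\lceil9n_0T^2\rceil$. Decompose $x+b=Az+u$ with $A^Tu=0$. Then $A^Tx=\alpha z$, and (14) gives

$$
\phi(x,0)+\tfrac12\|b\|^2=\tfrac12\|u\|^2-\eta\|z\|^2,\qquad
\eta=\frac{\alpha\tau}{2(\alpha+\nu^2)}\in\left[\frac\tau4,\frac\tau2\right]. \tag{16}
$$

Put

$$
\phi_0=-\tfrac12\|b\|^2-\frac\eta Q(T+\gamma+2),\qquad\zeta=\frac{2\eta}Q .
$$

If there is a clique, take $z$ from Proposition 4.3(a). The point $(Az-b,0)$ is feasible and $Q\|z\|^2\ge T+\gamma+4$. By (16), $\phi^*\le\phi_0-\zeta$.

Suppose that there is no clique, and let $x$ minimize $\phi(\cdot,0)$ over $\|x\|_p\le\Lambda$. The point $-b$ is feasible and makes (16) zero, so at $x$ we have $\|u\|^2\le2\eta\|z\|^2$. Also $\|z\|\le\|x\|/\sqrt\alpha\le\Lambda$. Hence

$$
\|u\|_p\le\sqrt{n_0}\,\|u\|\le\Lambda\sqrt{n_0\tau}\le\frac{\Lambda}{3T},
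$$

and therefore

$$
\Phi(z)=\|x-u\|_p^p\le T\left(1+\frac1{3T}\right)^2\le T+1 .
$$

Proposition 4.3(b) now gives $Q\|z\|^2\le T+\gamma+1$. By (16),

$$
\min_{\|x\|_p\le\Lambda}\phi(x,0)\ge\phi_0+\eta/Q. \tag{17}
$$

It remains to show that $v$ is of little use. For any feasible $(x,v)$, Hölder's inequality on each block gives

$$
\|w\|\le\|w\|_p\le J^{1/2-1/p}\|v\|_p\le J^{1/2-1/p}\Lambda .
$$

Since $\|A^Tx\|\le\sqrt\alpha\,\Lambda$ and $2\nu\sqrt\alpha\le\alpha+\nu^2$, equation (14) implies

$$
\phi(x,v)\ge\phi(x,0)-\Lambda\|w\|-\|w\|^2\ge\phi(x,0)-2\Lambda^2J^{1/2-1/p}.
$$

The exponent of $J$ is negative, so a polynomially large $Y$ gives $2\Lambda^2J^{1/2-1/p}\le\eta/Q$. With (17), this proves (15).

**The case $p>2$.** Put $\kappa=\Lambda/(rT)$, and let $U\ge2$ be the least integer for which $\tau\le8\kappa^2Q/n_0$. Set

$$
\Delta=\frac{\tau}{4\kappa Q},\qquad\phi_0=-\Delta\,[\Lambda+\kappa(\gamma-T)],\qquad\zeta=2\kappa\Delta .
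$$

We have $\|v\|\ge\|w\|$, with equality when $v=Zw$. If $\|v\|$ is replaced by $\|w\|$ in (14), the coefficient of $\|w\|^2$ becomes $\tau/(2(\alpha+\nu^2))>0$. Minimizing over $w$ gives

$$
\phi(x,v)\ge\tilde\phi(x)+\tfrac12\|x\|^2,\qquad\tilde\phi(x)=b^Tx-\frac{\|A^Tx\|^2}{\tau}, \tag{18}
$$

with equality at $v(x)=2\nu ZA^Tx/\tau$.

Observe that $\tilde\phi(x)=\min_z\left[\frac\tau4\|z\|^2-x^T(Az-b)\right]$. By duality of the $\ell_p$ and $\ell_r$ norms,

$$
\tilde\phi^*:=\min_{\|x\|_p\le\Delta}\tilde\phi(x)=-\Delta\max_z\left[\Phi(z)^{1/r}-\kappa Q\|z\|^2\right].
$$

Concavity gives $\Phi^{1/r}\le\Lambda+\kappa(\Phi-T)$, with equality when $\Phi=T$. If there is no clique, Proposition 4.3(b) and (18) therefore yield $\phi^*\ge\tilde\phi^*\ge\phi_0$.

If there is a clique, Proposition 4.3(a) yields $\tilde\phi^*\le\phi_0-4\kappa\Delta$. Let $x$ attain $\tilde\phi^*$ and put $d=(x,v(x))$. By the choice of $U$, we have $\frac12\|x\|^2\le\frac12n_0\Delta^2\le\kappa\Delta$. Hence

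$$
\phi(d)\le\phi_0-3\kappa\Delta .
$$

The point $d$ is almost feasible. Indeed, $\|d\|\le\beta:=(1+2\alpha/\tau)\sqrt{n_0}\,\Delta$, and this bound does not depend on $J$. Since $\|Zw\|_p=J^{1/p-1/2}\|w\|_p\le J^{1/p-1/2}\|Zw\|$, we get

$$
\|d\|_p\le(1+\xi)\Delta,\qquad\xi=J^{1/p-1/2}\beta/\Delta .
$$

Thus $d/(1+\xi)$ is feasible. As $\|B\|=1$, its value differs from $\phi(d)$ by at most $\xi(\|b\|\beta+\beta^2)$. The exponent of $J$ is again negative, so a polynomially large $Y$ makes this difference at most $\kappa\Delta$. This proves (15).

**Completion of the proof.** In both cases the instance is constructed in time polynomial in $N$. We can choose $\epsilon$, with $1/\epsilon$ polynomial in $N$, such that $\epsilon(\|g\|\Delta+\Delta^2)<\zeta$. By (15), an $\epsilon$-solution $d$ satisfies $\phi(d)<\phi_0$ exactly when the graph has a $k$-clique. Since $m=k+3$, both assertions follow from Theorem 2.2. ∎

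For the same $B$ and $g$, the Euclidean subproblem has an explicit solution. It is $-\Delta g/\|g\|$ if $\Delta\le\|g\|/2$. Otherwise the hard case occurs, and a solution is

$$
-g/2+(\Delta^2-\|g\|^2/4)^{1/2}u_1,
$$

where $u_1$ is any normalized column of $W$. So the difficulty in Theorem 5.2 persists when the eigenvalues, the eigenvectors and all shifted inverses of $B$ are known.

The case $p=\infty$ of Theorems 5.1 and 5.2 also applies to a Euclidean trust region combined with simple bounds, since the ball may be chosen to contain the box.

## 6. The trial step algorithm

We now show that the exponent in Theorem 5.2(i) has the right order. The method is the standard combination of rounding and dynamic programming [13]. Replacing $g$ by $\Delta g$ and $B$ by $\Delta^2B$, we may assume that $\Delta=1$. By induction in (2), $B=\beta I+C$ for a scalar $\beta$ and a symmetric matrix $C$ whose range lies in the span of the stored vectors.

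**ALGORITHM 1** *Computation of an $\epsilon$-solution.*

*Step 1:* Form $B$ and set $G=\lceil5n^2/\epsilon\rceil$. Compute a rational orthogonal basis $u_1,\dots,u_j$ of the span of $g$ and the stored vectors, with all norms in $[1,2]$.

*Step 2:* For each coordinate $i$ and each multiple $t$ of $1/G$ in $[-1,1]$, define the label

$$
\left(\lfloor Gt\,e_i^Tu_1\rfloor,\dots,\lfloor Gt\,e_i^Tu_j\rfloor,\ \lfloor Gt^2\rfloor,\ \lceil G|t|^p\rceil\right).
$$

For $p=\infty$ the last entry is $0$. The label of a partial vector $(d_1,\dots,d_i)$ is the sum of the labels of its coordinates.

*Step 3:* Start with the empty vector. For $i=1,\dots,n$, extend every stored vector by every grid value $t$. Discard an extension if the last entry of its label exceeds $G$. If $n>2m$, keep only one vector for each label.

*Step 4:* Return a stored vector of length $n$ with the least value of $\phi$.

**THEOREM 6.1** *For every fixed $p$ and either sign of $\theta$, Algorithm* 1 *finds an $\epsilon$-solution of* (1) *in time $(n/\epsilon)^{O(m)}\mathcal L^{O(1)}$.*

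*Proof* Over a common denominator, the entries produced by (2) have bit length $2^{O(m)}\mathcal L^{O(1)}$. At each stage at most $(4nG+1)^{2m+3}$ vectors are kept if $n>2m$, and at most $(2G+1)^{2m}$ otherwise. This gives the running time. The test in Step 3 makes every stored vector feasible.

Let $d^*$ be optimal, and obtain $d'$ by rounding the coordinates of $(1-n/G)d^*$ towards zero onto the grid. For finite $p$, the last entry of its label is at most $G(1-n/G)^p+n\le G$. All feasible vectors have Euclidean norm at most $\sqrt n$, and $\|d'-d^*\|_\infty\le(n+1)/G$. Hence

$$
\phi(d')-\phi^*\le2n^2(\|g\|+\|B\|)/G. \tag{19}
$$

If $n\le2m$, then $d'$ is stored and we are done.

Let $n>2m$. Induction on the coordinates shows that some stored $d''$ has the same label as $d'$. Then $|u_l^T(d''-d')|\le n/G$ for each $l$, and $\big|\|d''\|^2-\|d'\|^2\big|\le n/G$. If $P$ is the orthogonal projector onto the span of the $u_l$, it follows that $\|P(d''-d')\|\le n^{3/2}/G$.

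Since $n>2m$, the number $\beta$ is an eigenvalue of $B$. Thus $|\beta|\le\|B\|$ and $\|C\|\le2\|B\|$. From

$$
\phi(d)=g^TPd+\tfrac\beta2\|d\|^2+\tfrac12(Pd)^TC(Pd)
$$

we obtain $|\phi(d'')-\phi(d')|\le3n^2(\|g\|+\|B\|)/G$. Together with (19), this proves (3). ∎

## 7. Conclusions

The efficiency of the nearly exact method of [1] extends to any memory size, but under the ETH it extends to no other $\ell_p$ norm with $p$ rational or infinite. For each such $p\ne2$, the exponent of $n/\epsilon$ in the worst-case cost cannot be $o(m)$, even for reflections, and $O(m)$ is attained. For $p>2$, one pair with a negative spectral parameter already makes high accuracy NP-hard.

These are worst-case statements about nearly exact steps. They do not affect methods that require only a Cauchy decrease, or methods that store only pairs with $s_i^Ty_i>0$, whose subproblems are convex. The pairs in our examples satisfy $y_i=Bs_i$, so they are secant pairs of a quadratic, but we do not claim that a particular trust-region run generates them. The degrees of the polynomials in the main reduction grow without bound as $p$ approaches $2$. We have not determined whether, for fixed $m$, a cost polynomial in $\log(1/\epsilon)$ is attainable when $p<2$ or $\theta>0$.
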